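\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Oh}{\mathcal O}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\DeclareMathOperator{\tr}{tr}

\title{Kernel classifiers with tight frequentist bounds:\\ $n^{4/3}$ memory is necessary and sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel classifier can attach a frequentist interval to each class probability, with width proportional to the Gaussian process posterior standard deviation. The prediction needs $n$ stored numbers, while the usual evaluation of the width needs $n^2$. We show that, for methods that see their inputs only through the kernel, the true cost of the width is $n^{4/3}$. For every bounded kernel and every training set, at a fixed noise level, we estimate the posterior variance at any query to small relative error with $\Ot(n^2)$ training time and $\Oh(n^{4/3})$ memory and query time. No spectral decay, low dimension or feature map is required. The memory is optimal up to a logarithm, jointly in sample size, noise level and accuracy. Changing the estimator does not help: any valid classifier whose average width on i.i.d.\ data is within a constant of the Gaussian process width needs $\Omega(n^{4/3})$ bits. With the linear memory of a Nadaraya--Watson classifier, the best achievable intervals are wider by a factor of $n^{1/8}$ in the worst case, up to logarithms.
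\end{abstract}

\section{INTRODUCTION}

A classifier in a safety-critical system should report how far its class probabilities may be from the truth, and it should do so on the device that makes the decision. For class probabilities in a reproducing kernel Hilbert space (RKHS), \citet{baumann} obtain such bounds from conditional mean embeddings (CMEs). Their method has the costs of Gaussian process (GP) regression: cubic training, and quadratic memory and query time. \citet{murali} avoid these costs by turning to the Nadaraya--Watson (NW) estimator under a Lipschitz assumption. Their classifier gives bounds at linear cost, and they accelerate it with a k-d tree or, giving up the bounds, with a hash table. This leaves a basic question open. Can a classifier this light have intervals as narrow as those of the kernel method? If not, how light can it be?

The prediction is not the obstacle. It is a sum of $n$ kernel values, and coordinate descent finds the coefficients in nearly quadratic time. The obstacle is the width, which is governed by the posterior variance
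\[
v(y)=k(y,y)-k_y^\top(K+\lambda I)^{-1}k_y .
\]
Both terms can be of order one while their difference is of order $1/n$, so an accurate approximation of the second term may say nothing about $v(y)$. Low-rank approximations control the relative error, but they save nothing when the effective dimension of the data is proportional to $n$. To our knowledge, no subquadratic bound on the memory or query time was known for arbitrary kernels and training sets.

\paragraph{Contributions.}
We determine the memory that the bounds require when the inputs are accessed through kernel values.
\begin{itemize}
\item We give a multilevel estimate of $v(y)$ with relative error $\varepsilon$ whose memory and query time are of order $\min\{n^2,(n/(\lambda\varepsilon))^{4/3}\}$ for $\lambda\le1$ (Theorem~\ref{thm:upper}). It yields a classifier with valid intervals of optimal order (Corollary~\ref{cor:classifier}).
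\item We prove a matching lower bound for estimating $v(y)$, in all three parameters (Theorem~\ref{thm:variance}).
\item We prove the $n^{4/3}$ lower bound for every valid classifier, whatever estimator it uses, even if its intervals need only be narrow on average over i.i.d.\ data (Theorem~\ref{thm:classifier}). Accepting intervals that are $C$ times wider reduces the memory to $(n/C^2)^{4/3}$ and no further, up to logarithms (Corollary~\ref{cor:tradeoff}).
\item Both lower bounds extend to indexed memory. A tree or hash table of any polynomial size must still read $\Omega(n^{4/3})$ bits per query, unless it jumps to $\Omega(n^{2/3}/\log n)$ separate locations.
\end{itemize}

\section{PROBLEM SETTING}

We observe inputs $y_1,\dots,y_n\in\mathcal Y$ with labels $c_1,\dots,c_n$, and write $p_c(y)$ for the probability of class $c$ at input $y$. As in \citet{murali}, the goal is an interval $I_c(y)$ such that
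\begin{equation}\label{eq:valid}
\Prob\big(p_c(y)\in I_c(y)\big)\ge1-\delta\qquad\text{for each class $c$ and each $y\in\mathcal Y$}.
\end{equation}
The probability is over the sample and the randomness of the method. The query $y$ need not resemble the training data.

\paragraph{Class probabilities.}
Let $k$ be a positive semidefinite kernel on $\mathcal Y$ with $k(y,y)\le1$. We write $\|\cdot\|_k$ for its RKHS norm and $\phi(y)=k(\cdot,y)$.

\begin{assumption}\label{ass:rkhs}
There are known constants $p_0\in[0,1]$ and $B>0$ with $\|p_c-p_0\|_k\le B$ for every class $c$.
\end{assumption}

The case $p_0=0$ is the assumption of \citet{baumann}. For two classes, $p_0=1/2$ treats the classes symmetrically.

\paragraph{Sampling.}
Our upper bounds hold conditionally on the inputs and use only that the labels are independent given the inputs. The lower bound for classifiers holds under the following stronger assumption.

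\begin{assumption}\label{ass:iid}
The pairs $(y_i,c_i)$ are i.i.d., and $y_i$ has law $P$.
\end{assumption}

\paragraph{Access to the inputs.}
Let $K=(k(y_i,y_j))_{i,j}$ and $k_y=(k(y,y_i))_i$. We study methods that work for every kernel and see the inputs only through these values. In upper bounds, a kernel evaluation, an arithmetic operation and a Gaussian draw each count as one operation, and $\Ot$ hides logarithmic factors. In lower bounds, computation is free and we count bits.

\begin{definition}\label{def:model}
A \emph{$(b,M)$-method} is a communication protocol between a \emph{trainer}, who knows $K$ and the labels, and a \emph{device}, which knows $k_y$ and $k(y,y)$ exactly. They share a random string. Over any number of rounds, the device sends at most $b$ bits and the trainer at most $M$ bits. The device then produces the output.
\end{definition}

A trained model of $M$ bits is a $(0,M)$-method. The bits sent by the device represent addresses. A query that jumps to $j$ locations in a memory of polynomial size, and reads a block at each, has $b=\Oh(j\log n)$. A local GP that selects $s$ neighbours of the query and recomputes their kernel matrix to $\Oh(\log n)$ bits has $b=\Oh(s\log n)$ and $M=\Oh(s^2\log n)$.

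\begin{remark}\label{rem:nw}
Assumption~\ref{ass:rkhs} makes $p_c$ Lipschitz with constant $B$ for the distance $\|\phi(y)-\phi(y')\|_k$, which is computable from kernel values. The NW classifier can therefore be run in this setting. It stores the labels and the diagonal of $K$, so it is a $(0,\Ot(n))$-method.
\end{remark}

\section{CLASSIFIER}

We recall the exact kernel classifier in Section~\ref{sec:exact} and define our estimate of its width in Section~\ref{sec:multi}. Section~\ref{sec:error} bounds the error of this estimate, and Section~\ref{sec:comp} shows how to compute it. The lemmas of this section are proved in Appendices~\ref{app:exact} and~\ref{app:multi}.

\subsection{Kernel ridge classifier}\label{sec:exact}

Fix $\lambda>0$, and put $H=K+\lambda I$ and $R=1+1/\lambda$. With $z_c=(\mathbf 1\{c_i=c\}-p_0)_i$, the exact prediction is $\bar p_c(y)=p_0+k_y^\top H^{-1}z_c$. Completing the square gives the familiar identity
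\begin{equation}\label{eq:variational}
v(y)=k(y,y)-k_y^\top H^{-1}k_y=\min_{w\in\R^n}\Big\{\Big\|\phi(y)-\sum_iw_i\phi(y_i)\Big\|_k^2+\lambda\|w\|^2\Big\},
\end{equation}
with minimizer $w=H^{-1}k_y$. The next lemma explains why $\sqrt{v(y)}$ is the width to aim for. Both parts are standard in substance \citep{vakili,donoho}.

\begin{lemma}\label{lem:exact}
Fix the inputs, suppose Assumption~\ref{ass:rkhs} holds, and let $\beta=\big(B^2+\log(4/\delta)/(2\lambda)\big)^{1/2}$.
\begin{enumerate}
\item[(a)] For each $y$ and $c$, we have $|\bar p_c(y)-p_c(y)|\le\beta\sqrt{v(y)}$ with probability at least $1-\delta/2$.
\item[(b)] Consider two classes with $p_0=1/2$, $B\le1$ and $\delta\le1/4$. Take $\lambda=\log(4/\delta)/(2B^2)$, so that $\beta=\sqrt2B$. Every interval that satisfies \eqref{eq:valid} given the inputs has expected length at least $B\sqrt{v(y)}/100$ when $p_c\equiv1/2$.
\end{enumerate}
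\end{lemma}

Label noise has constant size, so the appropriate $\lambda$ does not tend to zero with $n$. This is what makes a subquadratic method possible.

\subsection{Multilevel estimate of the variance}\label{sec:multi}

Given $\varepsilon\in(0,1/2]$, define
\begin{equation}\label{eq:N}
N=\min\big\{n,\lceil(Rn/\varepsilon)^{2/3}\rceil\big\}.
\end{equation}
Put the inputs in uniformly random order. Let $n_j=\min\{2^jN,n\}$ for $j=0,\dots,J$, where $J$ is the first index with $n_J=n$. Let $H_j$ be the leading $n_j\times n_j$ block of $H$, and let $v_j(y)$ be the posterior variance given the first $n_j$ inputs. We pad inverses and vectors with zeros as needed. Then
\begin{equation}\label{eq:telescope}
v(y)=v_0(y)-\sum_{j=1}^Jk_y^\top\Sigma_jk_y,\qquad \Sigma_j=H_j^{-1}-H_{j-1}^{-1}.
\end{equation}
Each $\Sigma_j$ is a covariance matrix, by Lemma~\ref{lem:sample} below. We store $H_0^{-1}$ together with independent vectors
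\[
g_{j1},\dots,g_{jL_j}\sim\mathcal N(0,\Sigma_j),\qquad L_j=\lceil2^{11}j^4\,4^{-j}N\rceil ,
\]
and estimate $v(y)$ by
\begin{equation}\label{eq:estimate}
\tilde v(y)=v_0(y)-\sum_{j=1}^J\frac1{L_j}\sum_{l=1}^{L_j}(g_{jl}^\top k_y)^2 .
\end{equation}

The exponent comes from a balance between two costs. A level with $s$ inputs can be stored exactly with $s^2$ numbers. Its term in \eqref{eq:telescope} will turn out to be at most about $n/s$ times $v(y)$, so it can also be estimated from about $(n/s)^2$ random vectors of length $s$. The smaller of $s^2$ and $n^2/s$ never exceeds $n^{4/3}$.

\subsection{Deriving bounds on the estimate}\label{sec:error}

\subsubsection{Size of the levels}

\begin{lemma}\label{lem:subsample}
Let $v_S(y)$ be the posterior variance given a uniformly random subset $S$ of $s\ge1$ inputs. For every $y$,
\[
\E\,v_S(y)\le R\,\frac ns\,v(y).
\]
\end{lemma}

The bound is relative to $v(y)$ at the same query. One choice of the numbers $L_j$ therefore serves all queries, however much their variances differ.

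\subsubsection{Sampling error}

\begin{lemma}\label{lem:error}
For every $y$, the estimate \eqref{eq:estimate} is unbiased and $\E|\tilde v(y)-v(y)|\le\varepsilon v(y)/8$.
\end{lemma}

\subsection{Computational efficiency}\label{sec:comp}

It remains to draw the vectors $g_{jl}$ without inverting $H_j$. We run a Gibbs sampler on level $j$, followed by coordinate descent on level $j-1$.

\begin{lemma}\label{lem:sample}
The matrix $\Sigma_j$ is positive semidefinite. For any integer $T\ge1$, one can compute in $\Oh(Tn_j)$ operations a random vector $\tilde g$ that can be coupled with $g\sim\mathcal N(0,\Sigma_j)$ so that
\[
\E\|\tilde g-g\|^2\le5Rn_j\,e^{-T/(Rn_j)} .
\]
In $\Oh(Tn)$ operations one can also compute $\tilde\alpha_c$ with $\E\|\tilde\alpha_c-H^{-1}z_c\|_H^2\le Rn\,e^{-T/(Rn)}$, where $\|x\|_H^2=x^\top Hx$.
\end{lemma}

\subsection{Combined bounds}

\begin{theorem}\label{thm:upper}
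Let $\lambda>0$ and $\varepsilon,\eta\in(0,1/2]$, and define $N$ by \eqref{eq:N}. For every kernel with $k(y,y)\le1$ and all inputs $y_1,\dots,y_n$, there is a randomized data structure whose output $\hat v(y)\ge0$ satisfies, for each $y\in\mathcal Y$,
\[
\Prob\big(|\hat v(y)-v(y)|>\varepsilon v(y)\big)\le\eta
\qquad\text{and}\qquad \E|\hat v(y)-v(y)|\le\varepsilon v(y).
\]
It stores $\Oh(N^2\log(1/\eta))$ numbers of $\Oh(\log(Rn/\varepsilon))$ bits each and is built in $\Ot(RN^3)$ operations. A query takes $n+1$ kernel evaluations and $\Oh(N^2\log(1/\eta))$ arithmetic operations.
\end{theorem}

\begin{proof}
Since $N^2\ge n$, one copy of \eqref{eq:estimate} stores
\[
N^2+\sum_jL_jn_j\le N^2+2^{11}N^2\sum_jj^42^{-j}+\sum_jn_j=\Oh(N^2)
\]
numbers in addition to the ordering. A query uses each number once.

We next allow for inexact sampling and rounding. For the minimizer $w$ in \eqref{eq:variational}, we have $\|\phi(y)\|_k\le\|\phi(y)-\sum_iw_i\phi(y_i)\|_k+\sqrt n\|w\|$. The Cauchy--Schwarz inequality gives
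\begin{equation}\label{eq:floor}
k(y,y)\le Rn\,v(y),\qquad\text{and hence}\qquad\|k_y\|^2\le n\,k(y,y)\le Rn^2v(y).
\end{equation}
Write $\tilde v(y)=k(y,y)-k_y^\top Wk_y$ with $W=H_0^{-1}+\sum_jL_j^{-1}\sum_lg_{jl}g_{jl}^\top$, and set $\zeta=\varepsilon/(32R^4n^4)$. Apply Lemma~\ref{lem:sample} with $T=\Oh(Rn_j\log(Rn/\varepsilon))$, then clip and round each entry to $\Oh(\log(Rn/\varepsilon))$ bits. The entries of $g_{jl}$ are Gaussian with variance at most $R$, so we can ensure $\E\|\tilde g_{jl}-g_{jl}\|^2\le\zeta^2$. Round $H_0^{-1}$ to within $\zeta$ in operator norm. As $\E\|g_{jl}\|^2\le Rn$, the resulting matrix $\widetilde W$ satisfies
\[
\E\|\widetilde W-W\|\le\zeta+J\zeta(2\sqrt{Rn}+\zeta)\le\frac{\varepsilon}{8Rn^2}.
\]
By \eqref{eq:floor} and Lemma~\ref{lem:error}, the computed estimate has mean absolute error at most $\varepsilon v(y)/4$. Taking its positive part can only reduce the error.

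Let $\hat v(y)$ be the median of an odd number, at least $8\log(1/\eta)$, of independent copies. Each copy errs by more than $\varepsilon v(y)$ with probability at most $1/4$, so Hoeffding's inequality gives the first claim. The error of the median is at most twice the average error of the copies, which gives the second.

Inverting $H_0$ costs $\Oh(N^3)$. Sampling costs $\Ot(R\sum_jL_jn_j^2)=\Ot(RN^3)$, because $N^3\ge n^2$.
\end{proof}

\begin{corollary}\label{cor:classifier}
Take $\eta=\delta/4$ in Theorem~\ref{thm:upper}. Let $\hat p_c(y)=p_0+k_y^\top\tilde\alpha_c$, using $T\ge Rn\log\big(16R^2n^2/(\delta\varepsilon^2\beta^2)\big)$ in Lemma~\ref{lem:sample}. Under Assumption~\ref{ass:rkhs}, the interval
\[
I_c(y)=\hat p_c(y)\pm(1+2\varepsilon)\beta\sqrt{\hat v(y)}
\]
satisfies \eqref{eq:valid} conditionally on the inputs. For fixed $B,\lambda,\varepsilon,\delta$ and number of classes, training takes $\Ot(n^2)$ operations, and memory and query time are $\Oh(n^{4/3})$.
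\end{corollary}

\begin{proof}
We have $k_y^\top H^{-1}k_y\le k(y,y)\le Rn\,v(y)$. By Lemma~\ref{lem:sample} and Markov's inequality, $|\hat p_c(y)-\bar p_c(y)|\le\frac\varepsilon2\beta\sqrt{v(y)}$ with probability at least $1-\delta/4$. Combine this with Lemma~\ref{lem:exact}(a), Theorem~\ref{thm:upper} and the inequality $(1+\varepsilon/2)/\sqrt{1-\varepsilon}\le1+2\varepsilon$.
\end{proof}

Table~\ref{tab:cost} compares the costs. There $\deff=\tr(KH^{-1})$ is the effective dimension, which can be of order $n$.

\begin{table}[ht]
\centering
\caption{Cost of evaluating the width, for fixed $\lambda,\varepsilon,\delta$ and up to logarithms.}\label{tab:cost}
\vspace{0.5em}
\begin{tabular}{lcccc}
\toprule
& Training & Memory & Query & Width of order $\sqrt{v(y)}$\\
\midrule
Exact CME or GP & $n^3$ & $n^2$ & $n^2$ & yes\\
Nystr\"om & $n\deff^2$ & $\deff^2$ & $\deff^2$ & yes\\
Nadaraya--Watson & -- & $n$ & $n$ & not in general\\
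Multilevel (Theorem~\ref{thm:upper}) & $n^2$ & $n^{4/3}$ & $n^{4/3}$ & yes\\
\midrule
Lower bound (Theorem~\ref{thm:classifier}) & & $n^{4/3}$ & & on average\\
\bottomrule
\end{tabular}
\end{table}

\section{LOWER BOUNDS}

Both lower bounds reduce from one communication problem. The proofs are in Appendix~\ref{app:lower}. The symbols $\gamma,\gamma_0,\gamma_1,\dots$ denote small positive absolute constants.

\subsection{Estimating a bilinear form}

\begin{lemma}\label{lem:bilinear}
Let $\kappa=2^{-16}$. There is $\gamma_0>0$ such that the following holds for all $m\ge1/\gamma_0$. Give the trainer an $m\times m$ standard Gaussian matrix $G$, and give the device independent uniform unit vectors $u,u'\in\R^m$. Let $q=u^\top Gu'$. In any protocol with shared randomness in which the device sends at most $\gamma_0m$ bits and the trainer at most $\gamma_0m^2$ bits, the output $\hat q$ of the device satisfies
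\[
\Prob(|\hat q-q|\le\kappa)\le1/2 .
\]
\end{lemma}

Note that $q$ is standard normal. Learning it to a small constant accuracy thus takes a number of bits proportional to the number of entries of $G$.

\subsection{Posterior variances}

\begin{theorem}\label{thm:variance}
There is $\gamma>0$ such that the following holds for $n\ge1/\gamma$, $0<\lambda\le1$ and $0<\varepsilon\le\gamma$, with $N$ as in \eqref{eq:N}. Suppose that a $(b,M)$-method returns $v(y)$ to relative error $\varepsilon$ with probability at least $3/4$, for every kernel with $k(y,y)\le1$, every training set and each query. Then $b>\gamma N$ or $M>\gamma N^2$.
\end{theorem}

Together with Theorem~\ref{thm:upper}, this shows that the number of bits needed to store the posterior variance function is $\min\{n^2,(n/(\lambda\varepsilon))^{4/3}\}$, up to a logarithmic factor. In particular, quadratic memory becomes unavoidable once $\lambda\varepsilon\le n^{-1/2}$.

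\subsection{Arbitrary classifiers}

A classifier need not estimate $v(y)$. It could use another estimator, treat some queries poorly, or exploit that the training data and most queries have the same law. We now show that none of this changes the exponent. Consider two classes, fix $p_0=B=1/2$ and $\delta\le1/4$, and let $I(y)$ be the interval for the first class. In this subsection $v$ and $\deff$ are computed with $\lambda=1$.

\begin{definition}
A classifier is \emph{valid} if \eqref{eq:valid} holds for all $\mathcal Y$, $k$, $P$ and $p_c$ that satisfy Assumptions~\ref{ass:rkhs} and~\ref{ass:iid}. It is \emph{$C$-tight} if, for all $k$ and $P$ and for $p_c\equiv1/2$, an independent query $Y\sim P$ satisfies
\[
\E|I(Y)|\le C\sqrt{\E\,v(Y)} .
\]
\end{definition}

These requirements are weaker than what Corollary~\ref{cor:classifier} provides. Coverage is not conditional on the inputs, and width is measured only on average and at one function $p_c$.

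\begin{theorem}\label{thm:classifier}
There is $\gamma>0$ such that the following holds. Let $C\ge1$, let $r\equiv2\pmod4$ satisfy $1/\gamma\le r\le\gamma(n/C^2)^{2/3}$, and put $\Lambda=n/r^{3/2}$. A valid, $C$-tight classifier cannot be a $(b,M)$-method with
\begin{enumerate}
\item[(a)] $b=0$ and $M\le\gamma r^2/\log\Lambda$, or
\item[(b)] $b\le\gamma r/(\Lambda\log\Lambda)$ and $M\le\gamma r^2/(\Lambda\log\Lambda)$.
\end{enumerate}
This remains true if tightness is required only when $\deff\le2r$ almost surely.
\end{theorem}

For constant $C$ and the largest admissible $r$, the factor $\Lambda$ is constant. The device must then send $\Omega(n^{2/3})$ bits or receive $\Omega(n^{4/3})$ bits.

In the hard instance, the features lie close to an $r$-dimensional subspace, so a typical interval should have length about $\sqrt{r/n}$. If a query has squared distance $\tau$ from that subspace, in a direction the data do not explore, validity forces length $\sqrt\tau$. The device must therefore determine the squared distance to accuracy about $r/n$. We show that with far fewer than $r^2$ bits it can do so only to accuracy $r^{-1/2}$. The two scales meet at $r=n^{2/3}$.

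\begin{corollary}\label{cor:tradeoff}
Fix $\delta\le1/4$. If $C$ and $n/C^2$ exceed a constant depending on $\delta$, then the least memory of a valid, $C$-tight classifier is $(n/C^2)^{4/3}$ bits, up to factors logarithmic in $n$. With $\Ot(n)$ bits, the best possible $C$ is $n^{1/8}$, up to logarithmic factors.
\end{corollary}

\begin{proof}
For the lower bound, take the largest admissible $r$ in Theorem~\ref{thm:classifier}(a). For the upper bound, apply Corollary~\ref{cor:classifier} with $\lambda=1$ and $\varepsilon=1/2$ to a random subsample of size $s=\lceil48\beta^2n/C^2\rceil$. By Theorem~\ref{thm:upper}, Lemma~\ref{lem:subsample} and Jensen's inequality, $\E|I(Y)|\le4\beta\sqrt{3(n/s)\E v(Y)}\le C\sqrt{\E v(Y)}$.
\end{proof}

By Remark~\ref{rem:nw}, the last statement applies to every classifier in our model that has the memory footprint of NW.

\section{RELATED WORK}

\paragraph{Frequentist bounds for kernel methods.}
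\citet{baumann} build their bounds from $\sqrt{v(y)}$, which they call the power function; their $n\lambda$ is our $\lambda$. Lemma~\ref{lem:exact}(a) is the fixed-design argument of \citet{vakili}, and part (b) is the two-point argument behind the optimality theory of \citet{donoho}. The question of what such bounds must cost comes from \citet{murali}. Their Lipschitz model is larger than an RKHS ball, and our results do not affect the validity of their bounds in that model.

\paragraph{Fast predictive variances.}
The closest guarantee is that of \citet{calandriello}. They show that a Nystr\"om approximation with $\Ot(\deff)$ inducing points preserves posterior variances up to a constant factor. Theorem~\ref{thm:classifier}(a) shows that the resulting $\deff^2$ memory is optimal up to logarithms when $\deff\lesssim n^{2/3}$, and Theorem~\ref{thm:upper} improves on it above that threshold. Lanczos approximations \citep{pleiss} also rely on low rank. Pathwise sampling \citep{wilson,lin} estimates variances from posterior draws. It needs a prior draw that can be evaluated at new inputs, usually through random features, and so lies outside Definition~\ref{def:model}. Kernel query lower bounds \citep{cesa,fernandez} count the kernel evaluations needed for training, whereas ours concern the trained model.

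\paragraph{Sketching and sampling.}
\citet{andoni} show that about $n/\varepsilon^2$ bits are necessary and sufficient to estimate a positive semidefinite quadratic form to relative error $\varepsilon$ at each fixed vector. Applied directly to $k_y^\top H^{-1}k_y$, such a sketch needs accuracy of order $v(y)$, and it saves nothing once $v(y)\le n^{-1/2}$. We apply it to the increments in \eqref{eq:telescope}, following the principle of multilevel Monte Carlo \citep{giles}. Nested uniform subsamples are used to estimate leverage scores by \citet{cohen} and \citet{musco}, and the proof of Lemma~\ref{lem:subsample} is Maurey's sampling argument. Lemma~\ref{lem:sample} combines the coordinate descent rate of \citet{leventhal} with the classical correspondence between Gauss--Seidel iteration and Gibbs sampling \citep{goodman}. Nearly quadratic training of the prediction alone is thus not new.

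\paragraph{Communication complexity.}
Definition~\ref{def:model} follows the asymmetric model of \citet{miltersen}. The proof of Lemma~\ref{lem:bilinear} adapts the strategy used for gap Hamming distance, in which nearly orthogonal vectors are extracted from one side of a large rectangle \citep{chakrabarti,sherstov}. The additional step in Theorem~\ref{thm:classifier} is to hide this problem inside an i.i.d.\ sample, where the kernel values of the query are correlated with the kernel matrix.

\section{CONCLUSIONS}

For a general kernel, tight frequentist bounds are polynomially more expensive than predictions, but polynomially cheaper than the inverse kernel matrix. A prediction needs $n$ numbers and its bound needs about $n^{4/3}$. The multilevel estimate attains this cost at every query and for every training set, and no valid classifier can do better even on average over i.i.d.\ data.

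\paragraph{Future work.}
The lower bounds apply to methods that see only kernel values, and an explicit feature map can circumvent them. They bound the memory, and the bits read by queries that use few addresses. They do not bound the query time of an unrestricted random-access machine. The upper bound holds for each query, as in \eqref{eq:valid}, and extends to a fixed finite set of queries by a union bound. Queries or training inputs chosen in response to earlier outputs require a separate analysis. Finally, we have not optimized the constants or run experiments, so the sample size at which the method becomes useful remains to be measured.

\appendix

\section{BOUNDS FOR THE EXACT CLASSIFIER}\label{app:exact}

\subsection{Proof of Lemma~\ref{lem:exact}}

Let $w=H^{-1}k_y$ and $e=\phi(y)-\sum_iw_i\phi(y_i)$, so that $\|e\|_k^2+\lambda\|w\|^2=v(y)$.

(a) We have
\[
\bar p_c(y)-p_c(y)=-\langle p_c-p_0,e\rangle_k+\sum_iw_i\big(\mathbf 1\{c_i=c\}-p_c(y_i)\big).
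\]
The first term is at most $B\|e\|_k$ in absolute value. By Hoeffding's inequality, the second is at most $\|w\|\sqrt{\log(4/\delta)/2}$ in absolute value with probability at least $1-\delta/2$. By the Cauchy--Schwarz inequality, the sum of these bounds is at most $\beta\sqrt{v(y)}$.

(b) We may assume $v(y)>0$. Note that $e(y)=v(y)$ and $e(y_i)=\lambda w_i$. The function $f=Be/(4\sqrt{v(y)})$ therefore satisfies
\[
\sup|f|\le\|f\|_k\le\frac B4,\qquad f(y)=\frac{B\sqrt{v(y)}}4,\qquad\sum_if(y_i)^2\le\frac{B^2\lambda}{16}=\frac{\log(4/\delta)}{32}.
\]
Let $\Prob_0$ and $\Prob_1$ be the laws of the labels under $p_c=1/2$ and $p_c=1/2+f$. Then
\[
\E_1\Big(\frac{d\Prob_0}{d\Prob_1}\Big)^2=\prod_i\frac1{1-4f(y_i)^2}\le\exp\Big(8\sum_if(y_i)^2\Big)\le(4/\delta)^{1/4}.
\]
By the Cauchy--Schwarz inequality, the interval misses $1/2+f(y)$ with $\Prob_0$-probability at most $(\delta(4/\delta)^{1/4})^{1/2}\le2^{-1/2}$. It thus contains both $1/2$ and $1/2+f(y)$ with $\Prob_0$-probability at least $3/4-2^{-1/2}>1/25$. \qed

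\section{BOUNDS FOR THE MULTILEVEL ESTIMATE}\label{app:multi}

\subsection{Proof of Lemma~\ref{lem:subsample}}

Let $w$ and $e$ be as above. In formula \eqref{eq:variational} for $v_S(y)$, use the weights $(n/s)w_i$, $i\in S$. The vector $X=(n/s)\sum_{i\in S}w_i\phi(y_i)$ has mean $\sum_iw_i\phi(y_i)$. Its variance is at most the variance under sampling with replacement, so
\[
\E\|X-\E X\|_k^2\le\frac ns\sum_iw_i^2k(y_i,y_i)\le\frac ns\|w\|^2 .
\]
The expected penalty is $\lambda(n/s)\|w\|^2$. Since $1+\lambda=R\lambda$,
\[
\E\,v_S(y)\le\|e\|_k^2+R\,\frac ns\,\lambda\|w\|^2\le R\,\frac ns\,v(y).
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:error}}

If $N=n$, the estimate is exact. Otherwise $Rn\le\varepsilon N^{3/2}$. Put $\Delta_j=k_y^\top\Sigma_jk_y=v_{j-1}(y)-v_j(y)$, which lies in $[0,v_{j-1}(y)]$. As $n_{j-1}=2^{j-1}N$, Lemma~\ref{lem:subsample} gives
\[
\E\Delta_j\le2^{1-j}\varepsilon\sqrt N\,v(y).
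\]
Given the ordering, the numbers $g_{jl}^\top k_y$ are independent $\mathcal N(0,\Delta_j)$ variables. The $j$th average in \eqref{eq:estimate} thus has conditional mean $\Delta_j$ and conditional standard deviation $\Delta_j\sqrt{2/L_j}$. Unbiasedness follows from \eqref{eq:telescope}, and
\[
\E|\tilde v(y)-v(y)|\le\sum_{j=1}^J\frac{2^j}{32j^2\sqrt N}\cdot2^{1-j}\varepsilon\sqrt N\,v(y)\le\frac{\pi^2}{96}\,\varepsilon v(y)\le\frac{\varepsilon v(y)}8 .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:sample}}

In this proof we write $H$ for $H_j$ and $s$ for $n_j$. A \emph{descent step} on an index set $S$ chooses $i\in S$ with probability proportional to $H_{ii}$ and subtracts $(Hx)_i/H_{ii}$ from $x_i$. It needs one row of $H$ and so costs $\Oh(s)$ operations. If $x$ is supported on $S$, the result $x'$ is also supported on $S$, and
\begin{equation}\label{eq:contract}
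\E\|x'\|_H^2=\|x\|_H^2-\frac{\|H_{SS}x_S\|^2}{\tr H_{SS}}\le\Big(1-\frac1{Rs}\Big)\|x\|_H^2 .
\end{equation}
Here we used $H_{SS}\succeq\lambda I$ and $\tr H_{SS}\le(1+\lambda)s$.

A \emph{Gibbs step} is a descent step on all $s$ indices, followed by the addition of $\mathcal N(0,1/H_{ii})$ noise to $x_i$. It redraws $x_i$ from its conditional law under $\mathcal N(0,H^{-1})$, and therefore preserves this distribution. Run $T$ Gibbs steps from $0$ to obtain $\tilde x$. For the analysis, run the same steps with the same noise from an independent $\mathcal N(0,H^{-1})$ start, to obtain $x\sim\mathcal N(0,H^{-1})$. The difference between the chains evolves by descent steps, and its initial expected squared $H$-norm is $s$. By \eqref{eq:contract},
\[
\E\|\tilde x-x\|_H^2\le se^{-T/(Rs)},\qquad\text{and so}\qquad\E\|\tilde x\|_H^2\le4s .
\]

Let $S=\{1,\dots,n_{j-1}\}$, and let $Q=H_{j-1}^{-1}$, padded with zeros. Then $\Pi=QH$ is the $H$-orthogonal projection onto the vectors supported on $S$. The Gaussian vector $g=(I-\Pi)x$ has covariance
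\[
(I-QH)H^{-1}(I-HQ)=H^{-1}-2Q+QHQ=H^{-1}-Q=\Sigma_j .
\]
Obtain $\tilde g$ from $\tilde x$ by $T$ descent steps on $S$. These steps are linear. They fix $(I-\Pi)\tilde x$, and they contract $\Pi\tilde x$ according to \eqref{eq:contract}. The two components are $H$-orthogonal, so
\[
\E\|\tilde g-g\|_H^2\le\E\|\tilde x-x\|_H^2+e^{-T/(Rs)}\E\|\tilde x\|_H^2\le5se^{-T/(Rs)}.
\]
The first claim follows from $\|\cdot\|^2\le R\|\cdot\|_H^2$.

For the second claim, take $s=n$, start from $\alpha=0$, and subtract $(H\alpha-z_c)_i/H_{ii}$ from $\alpha_i$ at each step. The error $\alpha-H^{-1}z_c$ evolves by descent steps. Its initial squared $H$-norm is $z_c^\top H^{-1}z_c\le Rn$, so \eqref{eq:contract} applies again. \qed

\section{PROOFS OF THE LOWER BOUNDS}\label{app:lower}

We use two standard facts \citep[Chapters~5 and~7]{vershynin}. First, a $1$-Lipschitz function of a uniform unit vector in $\R^m$ deviates from its mean by more than $t$ with probability at most $2e^{-\gamma'mt^2}$, for an absolute constant $\gamma'>0$. Second, $\Prob(\|G\|>3\sqrt m)\to0$ as $m\to\infty$.

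Protocols are assumed measurable. We extend them arbitrarily, within their bit budgets, to values that do not arise from a kernel. Terms $o(1)$ tend to zero as $m\to\infty$, uniformly in all other parameters.

\subsection{Proof of Lemma~\ref{lem:bilinear}}

By fixing the random string, we may assume that the protocol is deterministic. Let $b\le\gamma_0m$ and $M\le\gamma_0m^2$ be the two budgets, and let $D=\lfloor m^2/16\rfloor$.

\paragraph{Rank-one matrices avoid subspaces.}
Let $V$ be a space of $m\times m$ matrices with $\dim V\le D$. Let $F(u,u')$ be the Frobenius norm of the projection of $uu'^\top$ onto $V$. Then $\E F^2=\dim V/m^2\le1/16$, and $F$ is $1$-Lipschitz in each argument. Apply concentration to $F$ as a function of $u'$, and then to $\E[F\mid u]$. For large $m$ this gives
\begin{equation}\label{eq:avoid}
\Prob(F>1/2)\le e^{-\gamma_1m}.
\end{equation}

\paragraph{Large rectangles.}
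The inputs that lead to a transcript $\pi$ form a product set $\mathcal A_\pi\times\mathcal B_\pi$. On this set the output is a function $\hat q_\pi(u,u')$. Call $\pi$ \emph{large} if $\Prob(G\in\mathcal A_\pi)>8\cdot2^{-D}$. For such $\pi$, call a pair $(u,u')\in\mathcal B_\pi$ \emph{predictable} if
\[
\Prob\big(|u^\top Gu'-\hat q_\pi(u,u')|\le\kappa\ \big|\ G\in\mathcal A_\pi\big)>1/4 .
\]
We claim that the predictable pairs of a large transcript have measure at most $e^{-\gamma_1m}$.

Suppose not. By \eqref{eq:avoid}, we can choose predictable pairs $(u_j,u_j')$, $j=1,\dots,D$, one after another, so that each matrix $u_ju_j'^\top$ has distance at least $\sqrt3/2$ from the span of the earlier ones. Let $Z$ count the indices $j$ with $|u_j^\top Gu_j'-\hat q_\pi(u_j,u_j')|\le\kappa$. Since $Z\le D$ and $\E[Z\mid G\in\mathcal A_\pi]\ge D/4$, we have
\[
\Prob(Z\ge D/8\mid G\in\mathcal A_\pi)\ge1/8 .
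\]
Now consider the unconditional law of $G$. Given the values of the earlier bilinear forms, $u_j^\top Gu_j'$ is Gaussian with standard deviation at least $\sqrt3/2$. It falls in a prescribed interval of length $2\kappa$ with probability at most $\kappa$. A union bound over sets of indices gives
\[
\Prob(Z\ge D/8)\le2^D\kappa^{D/8}=2^{-D}.
\]
Hence $\Prob(G\in\mathcal A_\pi)\le8\cdot2^{-D}$, which contradicts that $\pi$ is large.

\paragraph{Success probability.}
There are at most $2^{b+M}$ transcripts, so the realized transcript fails to be large with probability at most $8\cdot2^{b+M-D}$. For fixed $G$, at most $2^b$ transcripts can occur. Since $(u,u')$ is independent of $G$, the probability that the transcript is large and the pair is predictable is at most $2^be^{-\gamma_1m}$. Finally, given $(u,u')$ and the transcript $\pi$, the matrix $G$ has its original law conditioned on $\mathcal A_\pi$. Therefore
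\[
\Prob(|\hat q-q|\le\kappa)\le\frac14+8\cdot2^{b+M-D}+2^be^{-\gamma_1m}.
\]
This is at most $1/2$ if $\gamma_0$ is small enough. \qed

\subsection{Proof of Theorem~\ref{thm:variance}}

Let $m=\lfloor\gamma_2N\rfloor$, where $\gamma_2\le1/16$ will be chosen below. Let $s=\lfloor n/(2m)\rfloor$, so that $s\ge8$ and $s\ge n/(4m)$. We turn the method into a protocol for Lemma~\ref{lem:bilinear}, using the inner product kernel on the unit ball of $\R^{2m+1}$. For large $m$, the event $\{\|G\|\le3\sqrt m,\ |q|\le3\}$ has probability at least $0.99$. We work on this event.

The trainer forms
\[
Q=3I+\frac1{3\sqrt m}\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},\qquad A=Q^{-1}-\frac\lambda sI .
\]
Then $2I\preceq Q\preceq4I$ and $I/8\preceq A\preceq I/2$. The training set consists of $s$ copies of each column of $A^{1/2}$, padded with a zero coordinate, together with $n-2ms$ zero vectors.

The device sets $a=(u,u')/4$ and $t=\frac38+\frac1{8\sqrt m}+\frac{4\lambda}s\le1$. We have
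\[
a^\top Qa=\frac38+\frac q{24\sqrt m},\qquad a^\top(A^{-1}-Q)a=\frac\lambda s\,a^\top A^{-1}Qa\le\frac{4\lambda}s .
\]
Thus $t\ge a^\top A^{-1}a$, and $y=\big(A^{-1/2}a,\sqrt{t-a^\top A^{-1}a}\big)$ lies in the unit ball. Its kernel values are $a_i$ with each copy of column $i$, zero with the zero vectors, and $t$ with itself. The device knows all of them.

In \eqref{eq:variational}, the optimal weights are equal across copies of the same column. Hence
\[
v(y)=t-a^\top\Big(A+\frac\lambda sI\Big)^{-1}a=\frac{3-q}{24\sqrt m}+\frac{4\lambda}s .
\]
An estimate of $v(y)$ with relative error $\varepsilon$ therefore determines $q$ to within
\[
24\sqrt m\,\varepsilon v(y)\le6\varepsilon+384\,\varepsilon\lambda m^{3/2}/n\le6\varepsilon+2304\,\gamma_2^{3/2},
\]
where we used $N^{3/2}\le6n/(\lambda\varepsilon)$. This is at most $\kappa$ when $\gamma_2$ and $\gamma$ are small. The protocol then succeeds with probability at least $0.99\cdot3/4>1/2$. Lemma~\ref{lem:bilinear} gives $b>\gamma_0m$ or $M>\gamma_0m^2$, and the theorem follows on decreasing $\gamma$. \qed

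\subsection{Proof of Theorem~\ref{thm:classifier}}

Write $r=4m+2$, and put $h=r/2$, $\tau_0=r/n$ and $\ell=200C\sqrt{\tau_0}$. By taking $\gamma$ small, we may assume that both $m$ and $\Lambda/C^2\ge\gamma^{-3/2}$ are as large as needed.

\paragraph{Step 1: the instances.}
Let $\mathcal Y=\{(z,\tau)\in\R^r\times[0,1/2]:\|z\|^2\le2r\}$. Under $P$, the vector $z$ is standard Gaussian conditioned on $\|z\|^2\le2r$, and $\tau$ is independent and uniform on $[0,\tau_0]$. For an $h$-dimensional subspace $E\subset\R^r$ with orthogonal projection $\Pi_E$, let $A_E=I+\Pi_E$ and
\[
k_E(y,y')=\frac{z^\top A_Ez'}{8r}+\tau\,\mathbf 1\{y=y'\},\qquad y=(z,\tau),\quad y'=(z',\tau').
\]
This kernel is positive semidefinite and has $k_E(y,y)\le1$. The law $P$ does not depend on $E$.

Sampled inputs are almost surely distinct. Their kernel matrix is then the sum of a matrix of rank at most $r$ and a diagonal matrix with entries at most $\tau_0$. At most $r$ of its eigenvalues exceed $\tau_0$, so $\deff\le r+n\tau_0=2r$.

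Let $K'$ be the kernel matrix of $y_1,\dots,y_n,Y$. By the Schur complement formula, the last diagonal entry of $K'(K'+I)^{-1}$ is $v(Y)/(1+v(Y))\ge v(Y)/2$. Exchangeability gives
\[
\E\,v(Y)\le\frac{2\,\E\tr\big(K'(K'+I)^{-1}\big)}{n+1}\le\frac{2r}{n+1}+2\tau_0\le4\tau_0 .
\]
A $C$-tight classifier therefore has $\E|I(Y)|\le\ell/100$ for every $E$.

\paragraph{Step 2: consequences of tightness and validity.}
Describe a query $y=(z,\tau)$ by
\[
a=A_Ez,\qquad t=k_E(y,y)=t_E(a)+\tau,\qquad\text{where}\quad t_E(a)=\frac{a^\top A_E^{-1}a}{8r}.
\]
Almost surely $k_E(y,y_i)=z_i^\top a/(8r)$ for all $i$. Anyone who knows $(a,t)$ and the vectors $z_i$ can thus play the device without knowing $E$. Let $\theta(E,a,t)$ be the probability that the resulting interval has length at most $\ell$. This probability is over the random string and a training sample with inputs from $P$ and fair coin labels.

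Two applications of Markov's inequality show that, for every $E$ and for a query drawn from $P$,
\begin{equation}\label{eq:accept}
\Prob\big(\theta(E,a,t)<3/4\big)\le1/25 .
\end{equation}
In the other direction, we claim that
\begin{equation}\label{eq:reject}
\theta(E,a,t)\le1/2\qquad\text{if }\|A_E^{-1}a\|^2\le2r\text{ and }\ell^2<t-t_E(a)\le1/2 .
\end{equation}
Indeed, such a pair $(a,t)$ describes a point $y=(z,\tau)\in\mathcal Y$ with $\tau>\ell^2$. The function $f=\frac{\sqrt\tau}2\mathbf 1\{\cdot=y\}$ has RKHS norm at most $1/2$, so both $1/2+f$ and $1/2-f$ satisfy Assumption~\ref{ass:rkhs}. Both produce fair coin labels, because $P(\{y\})=0$. By validity, the interval at $y$ contains both values $(1\pm\sqrt\tau)/2$ with probability at least $1-2\delta\ge1/2$. Its length is then at least $\sqrt\tau>\ell$.

\paragraph{Step 3: hiding the bilinear form.}
The trainer holds $G$, and the device holds $u,u'$. Without communicating, they will construct a subspace $E$ and a vector $a$ that look like a random instance and a typical query.

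If $\|G\|\le3\sqrt m$, the trainer puts $\Gamma=G/(3\sqrt m)$, and otherwise $\Gamma=0$. It forms
\[
O=\begin{pmatrix}\Gamma&(I-\Gamma\Gamma^\top)^{1/2}\\(I-\Gamma^\top\Gamma)^{1/2}&-\Gamma^\top\end{pmatrix},\qquad
\Psi=\begin{pmatrix}0&O\\O^\top&0\end{pmatrix}\oplus\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\]
The matrix $O$ is orthogonal, as the singular value decomposition of $\Gamma$ shows. Hence $\Psi$ is symmetric and orthogonal with trace zero, and $\Psi=2\Pi_{E_0}-I$ for a subspace $E_0$ of dimension $h$.

Let $\nu=1/100$ and $\rho^2=3\nu m$. The device draws independent variables $S_+\sim4\chi^2_h$ and $S_-\sim\chi^2_h$. It sets
\[
a_0=\Big(\rho u,\ 0,\ \rho u',\ 0,\ \sqrt{S_+-\rho^2},\ \sqrt{S_--\rho^2}\Big)\in\R^{4m+2},
\]
or $a_0=0$ if a square root is undefined. With a shared Haar-distributed orthogonal matrix $U$, let $E=UE_0$ and $a=Ua_0$.

The two exceptional cases have probability $o(1)$. Outside them, $\|a_0\|^2=S_++S_-$ and $a_0^\top\Psi a_0=S_+-S_-+2\nu\sqrt m\,q$. Therefore
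\begin{equation}\label{eq:norms}
\|\Pi_Ea\|^2=S_++\nu\sqrt m\,q,\qquad\|a-\Pi_Ea\|^2=S_--\nu\sqrt m\,q .
\end{equation}
Since $A_E^{-1}=I-\Pi_E/2$, it follows that
\begin{equation}\label{eq:decode}
t_E(a)=t_*-\omega q,\qquad\text{where}\quad t_*=\frac{S_-+S_+/2}{8r},\quad\omega=\frac{\nu\sqrt m}{16r}.
\end{equation}
The device knows $t_*$ and $\omega$.

We compare the law of $(E,a)$ with the \emph{reference law}, under which $E$ is uniform and $a=A_Ez$ with $z$ drawn from $P$. Both laws are invariant under simultaneous orthogonal transformations of $E$ and $a$. The orthogonal group acts transitively on the pairs $(E,a)$ for which the two norms in \eqref{eq:norms} take given values. The total variation distance between the laws is therefore the distance between the laws of these two norms.

Under the reference law, the squared norms are distributed as $(S_+,S_-)$, up to an error $o(1)$ from the conditioning of $z$. The $\chi^2_h$ density is unimodal and at most $h^{-1/2}$, so a shift by $x$ changes this law by at most $|x|h^{-1/2}$ in total variation. For $4\chi^2_h$ the bound is four times smaller. As $q$ is independent of $(S_+,S_-)$, the law of $(E,a)$ is within
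\begin{equation}\label{eq:tv}
\tfrac54\,\nu\sqrt{m/h}\;\E|q|+o(1)\le\nu+o(1)
\end{equation}
of the reference law.

\paragraph{Step 4: recovering $q$ from interval lengths.}
The device draws $\xi$ uniformly from $[0,1]$ and forms the grid
\[
\mathcal T=\tau_0(\xi+\mathbb Z)\cap[t_*-3\omega,\ t_*+3\omega+\tau_0].
\]
For large $m$ we have $\nu\Lambda/36\le\omega/\tau_0\le\nu\Lambda/32$. Hence $|\mathcal T|\le6\omega/\tau_0+2\le\Lambda$.

From the shared randomness, the parties draw $s=\lceil32\log(100\Lambda)\rceil$ independent training samples with inputs from $P$ and fair coin labels, each with its own random string. The trainer computes their kernel matrices under $k_E$. For each sample and each $t\in\mathcal T$, they run the classifier on $(a,t)$. They add dummy runs so that there are always $\lfloor\Lambda\rfloor$ runs per sample. The device \emph{accepts} $t$ if more than $5s/8$ of its intervals have length at most $\ell$. It outputs $\hat q=(t_*-\hat t)/\omega$, where $\hat t$ is the largest accepted value, or $0$ if no value is accepted.

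Let $t^\circ$ be the smallest point of $\tau_0(\xi+\mathbb Z)$ that is at least $t_E(a)$. The difference $t^\circ-t_E(a)$ is uniform on $[0,\tau_0)$ and independent of $(E,a)$. Under the reference law, $(a,t^\circ)$ would thus describe a query drawn from $P$. By \eqref{eq:accept} and \eqref{eq:tv}, the following hold together with probability at least $1-0.04-\nu-0.01-o(1)$:
\[
\theta(E,a,t^\circ)\ge3/4,\qquad\|A_E^{-1}a\|^2\le2r,\qquad|q|\le3,\qquad\text{and \eqref{eq:decode}}.
\]
On this event $t^\circ\in\mathcal T$, and every $t\in\mathcal T$ has $t-t_E(a)\le6\omega+\tau_0\le1/2$. So \eqref{eq:reject} applies to all grid points above $t_E(a)+\ell^2$.

The training samples are independent of $(E,a,\mathcal T)$. By Hoeffding's inequality and a union bound, with conditional probability at least $1-\Lambda e^{-s/32}\ge0.99$, the point $t^\circ$ is accepted and no grid point above $t_E(a)+\ell^2$ is accepted. In that case $t_E(a)\le\hat t\le t_E(a)+\ell^2$, and \eqref{eq:decode} gives
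\[
|\hat q-q|\le\frac{\ell^2}\omega\le\frac{36\cdot200^2}{\nu}\cdot\frac{C^2}\Lambda\le\kappa
\]
for small $\gamma$. The protocol therefore succeeds with probability greater than $0.9$.

In this protocol the device sends at most $s\Lambda b$ bits and the trainer at most $s\Lambda M$ bits. If $b=0$, the trainer's message does not depend on the query, so one message per sample suffices, and the trainer sends at most $sM$ bits. Since $s=\Oh(\log\Lambda)$, either (a) or (b) with a small enough $\gamma$ would contradict Lemma~\ref{lem:bilinear}. \qed

\end{document}
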